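# Stochastic Q-learning with Learned Neighborhoods: Exploiting Unknown Structure in Large Discrete Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) maximizes a Q-function over all $n$ actions at every step. Maximizing over a small random subset is cheap but biased, and local search needs a hand-designed neighborhood. We present a stochastic maximization operator that learns its own neighborhoods from an arbitrary, adaptively chosen sequence of bounded black-box Q-functions. Over the whole infinite sequence, it misses the maximum on $\mathcal O(n^2\log^2 n)$ calls in expectation. With high probability, its expected number of evaluations per call is within a logarithmic factor of the best bound that any randomized hill climber, chosen in hindsight, can certify by a monotone drift argument.

In particular, if the Q-functions are unimodal on an unknown graph, the operator is within a polylogarithmic factor of the best deterministic algorithm that knows the graph. A parallel guarantee for Metropolis search finds $\varepsilon$-optimal actions with $\mathrm{poly}(d,1/\varepsilon)$ evaluations, up to logarithms, for nearly concave Lipschitz functions on a hidden $d$-dimensional grid. The operator stores $\mathcal O(n^2)$ numbers, and nearly quadratically many misses are unavoidable at polylogarithmic cost. With the exact version, Q-learning keeps its almost sure limits and, under a standard stability condition, its $T^{-1/2}$ rate.

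## 1 Introduction

Q-learning and its deep variants maximize a value function both to select an action and to build an update target. When a network takes the state and the action as inputs, each maximization costs $n$ forward passes. This is a central obstacle in recommendation, logistics and finely discretized control (Dulac-Arnold et al., 2015).

One remedy is to search along a factorization, a metric or a neighborhood supplied by the designer (Tavakoli et al., 2018; Akkerman et al., 2024). This works when the supplied structure fits the Q-functions that training will produce, which is hard to know beforehand.

Fourati et al. (2024) proposed a remedy that needs no structure. Their Stochastic Q-learning maximizes over $\mathcal O(\log n)$ actions, drawn at random and from a memory of past choices. Without memory, they prove convergence to the value of a modified problem in which only a random subset of actions is available. With memory, they show that the maximum is eventually found in a fixed state whose best action has stopped changing.

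These results leave open the regime of deep RL, in which states do not repeat and the Q-function keeps changing. There, no small candidate set drawn independently of the state can be exact. Suppose the actions lie on a hidden line, and each new state has a single peak at a uniformly random position. Then $k$ such candidates contain the peak with probability at most $k/n$, whereas binary search finds it in $\mathcal O(\log n)$ evaluations if the line is known. This raises a question: *can a method that is told nothing about the actions find the true maximum almost as cheaply as a method that is given the right neighborhood?*

We show that it can, after a number of mistakes that does not grow with the length of the run. Our operator attaches a proposal distribution to each action and searches by following these proposals. Occasionally it audits its answer with a full scan. After a failed audit, it credits each possible proposal with the search time that the proposal would have saved. This credit is computed without knowing the hidden structure or how progress should be measured in it.

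Our contributions are as follows:

- We give one operator whose mistakes are bounded on every sequence of Q-functions. Its cost competes with every hill climber that has a monotone drift bound, and with every symmetric Metropolis walk at a given temperature (Theorem 5.1).
- For Q-functions that are unimodal on any unknown connected graph, the operator matches the best deterministic algorithm for that graph up to polylogarithmic factors (Theorem 5.5). We also treat hidden factorizations and hidden concavity, and show that the number of mistakes is nearly optimal at polylogarithmic cost (Theorem 5.7).
- With zero tolerance, we transfer almost sure convergence guarantees from exact Q-learning, on any state space. Under a stability condition, the mistakes add only a lower-order term to the error (Theorems 6.1 and 6.2).

## 2 Related Works

**Large action spaces.** Van de Wiele et al. (2020) and Tavakoli et al. (2024) train proposal networks to approximate the argmax. Akkerman et al. (2024) and Hoppe et al. (2026) search neighborhoods built from a given action geometry. Shrivastava et al. (2021) obtain sublinear time by hashing when the Q-function has a known inner-product form. To our knowledge, no earlier method has a mistake bound for arbitrary black-box Q-functions together with a cost that adapts to unknown structure.

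**Navigable graphs.** The closest earlier work learns graphs for greedy search. Sandberg (2008) rewires links toward past destinations, Karbasi et al. (2011) learn a comparison-based search rule in a metric space, and Li et al. (2026) rewire a nearest-neighbor index online. Conway et al. (2025) and Khanna et al. (2025) build nearly sparsest navigable graphs offline through set cover. The latter also prove a quadratic query lower bound, similar in spirit to Theorem 5.7. These works optimize distances to a target under one fixed distance function. Our functions are arbitrary and adaptively chosen, and the search is not told when it has reached the optimum.

**Tools.** Several ingredients are classical:

- Multiplicative updates after mistakes follow Littlestone (1988) and Alon et al. (2009). Random audits follow label-efficient prediction (Cesa-Bianchi et al., 2005).
- Our benchmarks come from drift analysis (He and Yao, 2001; Doerr et al., 2012) and from the convex view of Markov chain design (Boyd et al., 2004).
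- On a known graph, the separator bounds for local search are due to Llewellyn et al. (1989) and Althöfer and Koschnick (1993). The square-root bound is due to Aldous (1983).
- In known coordinates, Belloni et al. (2015) anneal nearly concave functions. Our contraction argument for this case adapts an idea of Zhang et al. (2017).

What is new is attaining such bounds without the graph or the coordinates, and the credit rule that makes this possible for hill climbing.

## 3 Problem Description

Consider a Markov decision process (MDP) with an arbitrary state space, a set $\mathcal A$ of $n\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma<1$. Each time the agent needs a max or an argmax, it makes a *call*. Call $t$ presents a function $f_t:\mathcal A\to[0,1]$, namely the current $Q(s,\cdot)$ after rescaling. This function may depend on everything before the call, including the operator's internal state.

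The operator evaluates $f_t$ at actions of its choice and returns an action $\hat a_t$. For a tolerance $\varepsilon\in[0,1)$, the *bad* actions of $f$ are
$$\mathcal B(f)=\{a: f(a)<\max f-\varepsilon\},$$
and the others are *good*. Call $t$ is a *mistake* if $\hat a_t$ is bad. Exact maximization is the case $\varepsilon=0$.

No operator is both cheap and accurate on all functions, because a single high value can hide anywhere. We therefore compare with two standard kinds of local search, each given the best possible neighborhood.

A *hill climber* at action $u$ draws $v\sim P^*(u,\cdot)$ and moves to $v$ if $f(v)>f(u)$.

**Definition 3.1.** A family $\mathcal F$ is *$\kappa$-climbable* if there is one stochastic matrix $P^*$ with the following property. For each $f\in\mathcal F$ there is a potential $\Phi:\mathcal A\to[0,\kappa]$ such that $f(v)\ge f(u)$ implies $\Phi(v)\le\Phi(u)$, and
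$$\sum_v P^*(u,v)\,\big(\Phi(u)-\Phi(v)\big)_+\ge1\qquad\text{for all }u\in\mathcal B(f).\tag{1}$$

Next, fix an inverse temperature $\beta\ge0$. Let $W$ be a symmetric nonnegative matrix with row sums at most one. The *Metropolis walk* moves from $u$ to $v\ne u$ with probability $W(u,v)\min\{1,e^{\beta(f(v)-f(u))}\}$. It is reversible for the distribution $\nu\propto e^{\beta f}$. Its Dirichlet form is the following sum over unordered pairs:
$$\mathcal E_{W}(g)=\sum_{\{u,v\}}W(u,v)\min\{\nu(u),\nu(v)\}\,(g(u)-g(v))^2 .$$

**Definition 3.2.** A family $\mathcal F$ is *$\kappa$-walkable* if there is one such $W$ for which every $f\in\mathcal F$ satisfies
$$\mathcal E_W(g)\ge\frac1\kappa\sum_u\nu(u)g(u)^2\qquad\text{for all }g\text{ vanishing outside }\mathcal B(f).\tag{2}$$

Both conditions follow from running-time bounds, as we prove in Appendix A.1.

**Lemma 3.3.** *(a) Suppose one hill climber reaches a good action in at most $\kappa$ expected steps, for every $f\in\mathcal F$ and every start, even if an adversary may replace its current action at any time by one that is at least as good. Then $\mathcal F$ is $\kappa$-climbable.*

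*(b) Suppose one Metropolis walk reaches a good action in at most $\kappa$ expected steps, for every $f\in\mathcal F$ and every start. Then $\mathcal F$ is $\kappa$-walkable.*

The operator knows none of $\mathcal F$, $\kappa$, $P^*$, $\Phi$ and $W$.

## 4 Proposed Approach

### 4.1 Stochastic Maximization with Learned Neighborhoods

The operator keeps a budget $q$ and two stochastic matrices, $P$ for climbing and $P'$ for the Metropolis walk.

> **Algorithm 1** (parameters $\varepsilon\in[0,1)$, $\beta\ge0$, $\delta\in(0,1)$)
>
> Set $q=1$, set all entries of $P$ and $P'$ to $1/n$, and fix an action $a_0$. At call $t$, with $f=f_t$:
>
> 1. If $q\ge n$, scan all actions and return a maximizer. Otherwise put $\ell=\lceil\ln(4nt^2/\delta)\rceil$ and $R=128q\ell$.
> 2. **Climb.** Set $u_1=a_0$. For $j=1,\dots,R$, draw $v_j\sim P(u_j,\cdot)$. Set $u_{j+1}=v_j$ if $f(v_j)>f(u_j)$, and $u_{j+1}=u_j$ otherwise.
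> 3. **Walk.** From $a_0$, run $\lceil 8q(\beta+2\ell)\rceil$ Metropolis steps with $W'(u,v)=\frac12\min\{P'(u,v),P'(v,u)\}$.
> 4. **Answer** with the best action $\hat a_t$ visited in steps 2 and 3.
> 5. **Audit.** With probability $q/n$, scan all actions. If the scan shows that $\hat a_t$ is bad, perform a *repair*.
> 6. After $\lceil80nq\ln n\rceil$ repairs at the current budget, double $q$ and reset both matrices.

With an alias table for each row, every search step takes one evaluation and $\mathcal O(1)$ arithmetic operations.

### 4.2 Repairing the Neighborhoods

Write $\langle P,c\rangle=\sum_{u,v}P(u,v)c(u,v)$. To *reinforce* $P$ by a credit matrix $c\in[0,1]^{n\times n}$, we multiply each $P(u,v)$ by $2^{c(u,v)}$ and renormalize the rows. A repair has two parts and uses only the values revealed by the audit.

**Climbing credit.** Let
$$K_i=\{v:f(v)>f(u_{i+1})\},\qquad \tau_j(v)=\#\{i\in[j,R]:v\in K_i\}.$$
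Thus $\tau_j(v)$ is the time the climb spent below $v$ from step $j$ onward. Define
$$c(u,v)=\frac1{R^2}\sum_{j\le R:\,u_j=u}\tau_j(v)\in[0,1].\tag{3}$$
If $\langle P,c\rangle\le 1/(128q)$, reinforce $P$ by $c$.

**Walking credit.** Test whether (2) holds for $W'$ with $\kappa=8q$. Symmetric Gaussian elimination decides this in $\mathcal O(n^3)$ operations, and returns a violating $g$ if one exists. Replacing $g$ by $|g|$ preserves the violation, so take $g\ge0$ with $\sum_u\nu(u)g(u)^2=1$.

Orient each pair $\{u,v\}$ so that $P'(u,v)\le P'(v,u)$, and set
$$c'(u,v)=\min\{\nu(u),\nu(v)\}\,(g(u)-g(v))^2,\tag{4}$$
with all other entries zero. Each entry is at most $\max_u\nu(u)g(u)^2\le1$. Reinforce $P'$ by $c'$. If there is no violating $g$, leave $P'$ unchanged.

### 4.3 Stochastic Q-learning

The agent uses $\hat a$ wherever it would use an argmax, and $Q(s,\hat a)$ wherever it would use a max. The same two matrices serve all states and all stages of training.

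## 5 Stochastic Maximization Analysis

### 5.1 Competing with the Best Neighborhood

**Theorem 5.1.** *Run Algorithm 1 on any adaptively chosen sequence $f_1,f_2,\dots$*

*(i) The total number $M$ of mistakes satisfies*
$$(\mathbb E M^2)^{1/2}\le\sqrt2\,\lceil\log_2n\rceil\,(80n^2\ln n+n).$$

*(ii) With probability at least $1-\delta$, the following holds for all $T$ and all $\kappa\ge1$. If $\{f_1,\dots,f_T\}$ is $\kappa$-climbable or $\kappa$-walkable, then $q<2\kappa$ at every call $t\le T$. Such a call uses*
$$\mathcal O\big(\kappa\,(\beta+\log(nt/\delta))\big)$$
*evaluations, plus an audit of expected cost less than $2\kappa$.*

*All repairs up to call $T$ together take $\mathrm{poly}(n)\log(2T/\delta)$ arithmetic operations.*

Accuracy therefore needs no structural assumption. Structure affects only the cost, and the benchmark may be chosen after the run. To compete with hill climbers alone, take $\beta=0$.

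We sketch the argument here and give the full proof in Appendix A. The difficulty is that $\Phi$ is unknown and changes with $f$, so the operator cannot tell which steps of a failed climb made too little progress. The next lemma shows that elapsed time can stand in for every potential at once.

**Lemma 5.2.** *(a) With probability at least $1-ne^{-\ell}$, the credit (3) satisfies $\langle P,c\rangle\le1/(128q)$.*

*(b) Suppose $u_{R+1}$ is bad. Then $\langle P^*,c\rangle\ge1/(32q)$ for every $P^*$ that witnesses that $\{f\}$ is $q$-climbable.*

Part (a) holds because a set that is often proposed is soon reached. Part (b) holds because a bounded monotone potential must fall slowly after most steps of a long climb. A proposal that lowers it by one unit would then have saved a long time.

Consequently, each repair reduces the relative entropy between $P^*$ and $P$ by $\Omega(1/q)$, from an initial value of at most $n\ln n$. The credit (4) does the same for $P'$. Once $q\ge\kappa$, there are too few repairs to double the budget again.

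A learned Q-function may lose its structure in some states. With a fixed budget, each such call costs at most two mistakes on average.

**Proposition 5.3.** *Fix an integer budget $1\le q<n$ and omit step 6. Let $\mathcal F$ be a $q$-climbable or $q$-walkable family, fixed in advance. The expected number of mistakes in the first $T$ calls is at most*
$$73n^2\ln n+2\,\mathbb E\,\#\{t\le T:f_t\notin\mathcal F\}+2\delta .$$

### 5.2 Hidden Structure

We now bound $\kappa$ for several families, with proofs in Appendix B. In each case the operator is not given the structure.

**Proposition 5.4.** *(a) If one distribution gives mass at least $1/\kappa$ to the good actions of every $f\in\mathcal F$, then $\mathcal F$ is $\kappa$-climbable.*

*(b) Fix any identification of $\mathcal A$ with $\{1,\dots,k\}^d$, and let $\varepsilon>0$. The functions $f:\mathcal A\to[0,1]$ that are sums of one function of each coordinate form a $dk(1+\ln(1/\varepsilon))$-climbable family.*

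Part (a) covers uniform sampling and any fixed memory shared across states. The next result concerns exact maximization when every state may have a different best action.

Let $G$ be a connected graph on $\mathcal A$ with maximum degree $\Delta$. Call $f$ *$G$-unimodal* if it has a unique maximizer and every other action has a strictly better neighbor. Let $D(G)$ be the least worst-case number of evaluations with which a deterministic algorithm that knows $G$ maximizes every $G$-unimodal function. That algorithm need not be a local search.

**Theorem 5.5.** *Let $\varepsilon=\beta=0$. For every connected graph $G$, the $G$-unimodal functions are $\kappa$-climbable with*
$$\kappa=\min\big\{6D(G)(1+\log_2n)^2,\ 5\sqrt{n\Delta}\big\}.$$
*Hence, with probability at least $1-\delta$, the cost of Algorithm 1 on such functions, with audits counted in expectation, is $\mathcal O\big(\min\{D(G)\log^2n,\sqrt{n\Delta}\}\log(nt/\delta)\big)$ at every call $t$.*

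For hidden lines and hidden trees of bounded degree, the proof gives $\kappa=\mathcal O(\log^2n)$.

Hill climbing can stall on sharp ridges, or at local maxima created by approximation error. The Metropolis benchmark covers such cases. Split $[0,1]^d$ into $n=k^d$ equal cubes and label them arbitrarily with the actions. Let $a(x)$ be the label of the cube containing $x$.

**Theorem 5.6.** *Let $\varepsilon>0$, $\Lambda\ge1$ and $\beta\ge8d/\varepsilon$. Let $\mathcal F$ consist of the functions $f$ for which some concave $F$, $\Lambda$-Lipschitz in the sup norm, satisfies $|f(a(x))-F(x)|\le1/\beta$ on $[0,1]^d$. Then $\mathcal F$ is $\kappa$-walkable with $\kappa=64e^3\beta^3\Lambda^4/\varepsilon$.*

With $\beta=8d/\varepsilon$, the cost per call is $\mathrm{poly}(d,\Lambda/\varepsilon)\log(nt/\delta)$. The slack $1/\beta$ must absorb both discretization and approximation error.

For example, suppose rewards are concave and Lipschitz in a hidden control, and transition probabilities are affine in it. Then every Bellman backup of a bounded value function is concave and Lipschitz in that control. The theorem applies whenever the critic is uniformly within the slack of such a backup.

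### 5.3 Quadratically Many Mistakes Are Necessary

**Theorem 5.7.** *Let $n$ be even and $1\le b\le n/128$. There is a collection of sequences of length $T=\Theta(n^2/b)$, each unimodal on a tree of maximum degree three, with the following property. Any operator that uses at most $bT$ evaluations in expectation on each sequence makes at least $T/2$ mistakes in expectation on one of them.*

With $\varepsilon=\beta=0$ and $\delta=1/n$, Algorithm 1 has polylogarithmic expected cost per call on these sequences. Its mistake bound is therefore optimal up to polylogarithmic factors among operators of such cost.

## 6 Stochastic Q-learning Convergence

In this section $\varepsilon=0$ and the Q-values stay in a fixed bounded interval. No structure is assumed on the actions. The proofs are in Appendix C.

For an integer $t_0$, define the *$t_0$-corrected run* by replacing every mistaken answer after call $t_0$ with a true maximizer. From that call onward, it is a run of the exact algorithm with some tie-breaking rule.

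**Theorem 6.1.** *Consider any agent that uses Algorithm 1, with any state space and any function approximator. If a property of its trajectory holds almost surely in every corrected run, then it holds almost surely in the actual run.*

As an example, take a finite communicating MDP and an initial table in $[0,1/(1-\gamma)]$. Use a fixed positive probability of uniform exploration, and learning rate $z^{-\omega}$ at the $z$-th visit to a pair, where $1/2<\omega\le1$. Exact Q-learning converges almost surely to the optimal Q-function, from any initial table, if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ at every pair (Jaakkola et al., 1994). These conditions hold in every corrected run. The stochastic version thus converges to the optimal Q-function of the original MDP.

For a finite-time guarantee, consider projected Q-learning with a parametrized function $Q_\theta$:
$$\theta_{t+1}=\Pi_\Theta(\theta_t+\alpha_t\hat h_t),\qquad \hat h_t=\big(r_t+\gamma Q_{\theta_t}(s'_t,\hat a_t)-Q_{\theta_t}(s_t,a_t)\big)\nabla_\theta Q_{\theta_t}(s_t,a_t).$$
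Here $\Theta$ is closed and convex, and $\hat a_t$ is the operator's answer at the next state $s'_t$. Let $h_t$ be the same vector computed with an exact maximizer. Let $\mathcal H_t$ be the history before the $t$-th transition is drawn.

**Theorem 6.2.** *Suppose $\|h_t\|,\|\hat h_t\|\le L$. Suppose also that, for some $\theta^*\in\Theta$ and $\mu>0$,*
$$\langle\mathbb E[h_t\mid\mathcal H_t],\,\theta_t-\theta^*\rangle\le-\mu\|\theta_t-\theta^*\|^2\qquad\text{for all }t.\tag{5}$$
*With $\alpha_t=1/(\mu t)$,*
$$\big(\mathbb E\|\theta_{T+1}-\theta^*\|^2\big)^{1/2}\le\frac L\mu\left(\frac9{\sqrt T}+\frac{\mathcal O(n^2\log^2n)}T\right).$$

Condition (5) concerns only the exact update. It is the usual stability condition for linear Q-learning with independent transitions; compare Melo et al. (2008).

## 7 Discussion

Fourati et al. (2024) index their memory by the state, or share one memory across all states. We index it by the current action of the search. One memory can then lead different states to different maximizers.

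The results have four limitations:

- The operator stores $\mathcal O(n^2)$ numbers, and its mistake bound is informative only when the number of calls is well above $n^2$. Theorem 5.7 shows that the second restriction is inherent. We have no lower bound on storage.
- We do not prove that trained neural networks are climbable or walkable with small $\kappa$. If they are not, the budget may grow until the operator scans every action.
- The benchmarks do not include every search procedure. In particular, it remains open whether an efficient operator can match the best *randomized* algorithm on every graph.
- The constants are not optimized, and we report no experiments.

## 8 Conclusion

Stochastic maximization need not be biased in the long run, and local search need not be given its neighborhood. One operator makes a bounded expected number of mistakes on any sequence of bounded Q-functions. Its cost is within a logarithmic factor of the best monotone drift bound for hill climbing. For unimodal Q-functions, not knowing the graph costs a polylogarithmic factor relative to deterministic search, together with a nearly quadratic number of mistakes that cannot be avoided in general.

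## Impact Statement

This is a theoretical study of the computational cost of RL. We foresee no societal effects specific to it.

## Appendix A: Stochastic Maximization Proofs

For a Metropolis walk with matrix $W$, let $N$ denote its transition matrix restricted to $\mathcal B(f)$. By reversibility, $N$ is self-adjoint on $L^2(\nu)$. For $g$ vanishing outside $\mathcal B(f)$, we have $\langle g,(I-N)g\rangle_\nu=\mathcal E_W(g)$.

### A.1 Proof of Lemma 3.3

(a) Let $\Phi(u)\in[0,\kappa]$ be the supremum, over adversaries, of the expected time to reach a good action from $u$. The adversary may move first, so $f(v)\ge f(u)$ implies $\Phi(v)\le\Phi(u)$. It may also wait for one step. For bad $u$, this gives
$$\Phi(u)\ge1+\sum_vP^*(u,v)\min\{\Phi(u),\Phi(v)\},$$
which is (1).

(b) The matrix $(I-N)^{-1}=\sum_{j\ge0}N^j$ is nonnegative, and its row sums are the expected exit times from $\mathcal B(f)$. Its spectral radius is therefore at most $\kappa$. Since $I-N$ is positive semidefinite, all its eigenvalues are at least $1/\kappa$. This is (2). ∎

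### A.2 Proof of Lemma 5.2

(a) Condition on the history and on $f$. Fix a nonempty set of the form $K=\{f>y\}$; there are at most $n$ such sets. Since $(1-p)e^p\le1$, the process
$$Z_i=\mathbf 1\{v_1,\dots,v_i\notin K\}\,\exp\Big(\sum_{j\le i}P(u_j,K)\Big)$$
is a nonnegative supermartingale with $Z_0=1$. It exceeds $e^\ell$ at some time with probability at most $e^{-\ell}$.

Suppose this happens for no $K$. The proposals $v_1,\dots,v_i$ all lie outside $K_i$, so $\sum_{j\le i}P(u_j,K_i)\le\ell$ for every $i$. Hence
$$\langle P,c\rangle=\frac1{R^2}\sum_{i=1}^R\sum_{j\le i}P(u_j,K_i)\le\frac\ell R=\frac1{128q}.$$

(b) Let $\Phi$ be the potential for $f$, and put $\phi_j=\Phi(u_j)$ and $\sigma=4q/R$. The sequence $\phi_j$ is nonincreasing and lies in $[0,q]$. Call $j\le R$ *slow* if
$$\phi_j-\phi_{j'}\le\sigma(j'-j)\qquad\text{for all } j<j'\le R+1.$$

Take the first index $j$ that is not slow, choose a violating $j'$, cover $[j,j')$, and repeat from $j'$. The resulting intervals are disjoint and cover all indices that are not slow. Across each interval, $\phi$ drops by more than $\sigma$ times its length. Their total length is thus at most $q/\sigma=R/4$. So at least $R/4$ indices $j\le R/2$ are slow.

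Fix such a $j$ and any action $v$, and write $\tau=\tau_j(v)$. We claim that
$$\phi_j-\Phi(v)\le\sigma(\tau+1).\tag{6}$$

- If $j+\tau\le R$, then $v\notin K_{j+\tau}$, because the sets $K_i$ decrease. Thus $f(v)\le f(u_{j+\tau+1})$ and $\Phi(v)\ge\phi_{j+\tau+1}$. Slowness gives (6).
- Otherwise $\tau>R/2$, and $\phi_j-\Phi(v)\le q\le\sigma\tau$.

The action $u_j$ is bad, because $u_{R+1}$ is. Combining (1) with (6) yields
$$\sum_vP^*(u_j,v)\tau_j(v)\ge\frac1\sigma-1\ge\frac R{8q}.$$
Summing over the slow indices $j\le R/2$ gives
$$\langle P^*,c\rangle\ge \frac1{R^2}\cdot\frac R4\cdot\frac R{8q}=\frac1{32q}.\qquad∎$$

### A.3 Counting Repairs

Call a call *unlucky* if either of the following occurs:

- $\langle P,c\rangle>1/(128q)$;
- inequality (2) holds for $W'$ with $\kappa=8q$, and yet the walk visits only bad actions.

Both events are determined before the audit coin is tossed.

**Lemma A.1.** *The expected total number of unlucky calls is at most $\delta$.*

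*Proof.* The first event has probability at most $ne^{-\ell}$, by Lemma 5.2(a).

For the second, the row sums of $W'$ are at most $1/2$. The walk is therefore lazy, and $N$ is positive semidefinite. If (2) holds with $\kappa=8q$, then $\|N\|\le1-1/(8q)$. We may assume $a_0$ is bad, and we have $\nu(a_0)\ge e^{-\beta}/n$. The probability of staying bad for $R'=\lceil8q(\beta+2\ell)\rceil$ steps is
$$(N^{R'}\mathbf 1)(a_0)\le\nu(a_0)^{-1/2}\|N\|^{R'}\le\sqrt{ne^\beta}\,e^{-\beta-2\ell}\le e^{-\ell}.$$

Summing over calls gives at most $\sum_t(n+1)\delta/(4nt^2)\le\delta$. ∎

**Lemma A.2.** *Consider a period with a constant budget $q<n$ that starts from uniform matrices. Let $\mathcal F$ be $q$-climbable or $q$-walkable. Call a call* regular *if its function is in $\mathcal F$ and it is not unlucky. At every time, on every sample path,*
$$\#\{\text{regular repairs}\}\le73nq\ln n+\#\{\text{other repairs}\}.$$

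*Proof.* For a stochastic matrix $P^*$, let
$$\Psi(P)=\sum_u\mathrm{KL}\big(P^*(u,\cdot)\,\|\,P(u,\cdot)\big).$$
This is nonnegative, and it is at most $n\ln n$ for the uniform matrix. Since $2^x\le1+x$ on $[0,1]$, the normalizer of row $u$ in a reinforcement is at most $1+\sum_vP(u,v)c(u,v)$. Reinforcing by $c$ therefore lowers $\Psi$ by at least
$$(\ln2)\langle P^*,c\rangle-\langle P,c\rangle.\tag{7}$$

Suppose $\mathcal F$ is climbable, with witness $P^*$. At a regular repair, $u_{R+1}$ is bad and $P$ is reinforced. By Lemma 5.2(b) and (7), $\Psi(P)$ falls by at least
$$\frac{4\ln2-1}{128q}>\frac1{73q}.$$
At any other repair, $\Psi(P)$ rises by at most $1/(128q)$, because of the test that precedes reinforcement. The claim follows.

Suppose instead that $\mathcal F$ is walkable, with witness $W$. Raise the diagonal of $W$ to obtain a stochastic matrix $P^*$. Whenever $P'$ is reinforced, the orientation in (4) gives
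$$\langle P',c'\rangle=2\mathcal E_{W'}(g)<\frac1{4q}.$$
At a regular repair, the walk visited only bad actions, so a violating $g$ exists. By symmetry of $W$,
$$\langle P^*,c'\rangle=\mathcal E_W(g)\ge\frac1q .$$
Thus $\Psi(P')$ falls by at least $(\ln2-\frac14)/q>0.44/q$ at a regular repair. It rises by at most $0.25/q$ at any other. The claim follows again. ∎

### A.4 Proof of Theorem 5.1

(i) Fix a budget $q<n$ and an index $k\le\lceil80nq\ln n\rceil$. Let $X_{q,k}$ count the mistakes at budget $q$ after the $(k-1)$-th repair, up to and including the $k$-th.

Each mistake causes a repair with probability $q/n$, independently of the past. So $X_{q,k}$ is stochastically dominated by a geometric variable with that parameter, and $\mathbb EX_{q,k}^2\le2(n/q)^2$. There are $\lceil\log_2n\rceil$ budgets below $n$, and larger budgets make no mistakes. Minkowski's inequality applied to $M=\sum_{q,k}X_{q,k}$ gives the bound.

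(ii) By Lemma A.1, with probability at least $1-\delta$ no call is unlucky. Fix such a sample path, and fix $T$ and $\kappa$ as in the statement. Let $q$ be the least power of two with $q\ge\kappa$, so that $q<2\kappa$. If $q\ge n$, the budget never exceeds $q$.

Otherwise, apply Lemma A.2 to $\mathcal F=\{f_1,\dots,f_T\}$, which is $q$-climbable or $q$-walkable. This is legitimate because the lemma holds pathwise. All calls up to $T$ at budget $q$ are regular, so they cause at most $73nq\ln n$ repairs. The budget therefore does not double beyond $q$. The evaluation count follows from steps 1–5.

Finally, there are $\mathcal O(n^2\log n)$ repairs over all budgets. Each takes $\mathcal O(n^3+nR)$ operations, including rebuilding the alias tables. ∎

### A.5 Proof of Proposition 5.3

Whether a call is regular, and whether it is a mistake, are both determined before its audit. For each kind of call, the expected number of repairs is thus $q/n$ times the expected number of mistakes. Taking expectations in Lemma A.2 gives
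$$\mathbb E\#\{\text{regular mistakes}\}\le73n^2\ln n+\mathbb E\#\{\text{other mistakes}\}.$$
By Lemma A.1, the last term is at most $\mathbb E\#\{t\le T:f_t\notin\mathcal F\}+\delta$. Adding the two kinds of mistakes completes the proof. ∎

## Appendix B: Hidden Structure

In the lower bounds, we use integer values from a range that depends only on $n$. A fixed affine map moves them into $[0,1]$.

### B.1 Proof of Proposition 5.4

(a) Let every row of $P^*$ be the given distribution, and take $\Phi=\kappa\mathbf 1_{\mathcal B(f)}$.

(b) Let $P^*$ resample a uniformly chosen coordinate uniformly. Write $\Gamma(u)=\max f-f(u)$. Set $\Phi=dk(1+\ln(\Gamma/\varepsilon))$ on bad actions and $\Phi=0$ on good ones.

Fix a bad $u$, and let $\Gamma_j$ be the gain from setting coordinate $j$ to its best value. Then $\sum_j\Gamma_j=\Gamma(u)$. If $\Gamma_j>0$, this move is proposed with probability $1/(dk)$. It lowers $\Phi$ by at least $dk\,\Gamma_j/\Gamma(u)$: if the new action is bad, use $\ln x\ge1-1/x$, and otherwise use $\Phi(u)\ge dk$. Summing over $j$ gives (1). ∎

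### B.2 Proof of Theorem 5.5

A *separator* of a nonempty connected vertex set $C$ is a subset whose removal leaves components of size at most $|C|/2$. Let $S(C)$ be a smallest separator, and let $s=\max_C|S(C)|$. Put $\lambda=1+\lfloor\log_2n\rfloor$.

**Step 1: the family is $2\lambda(\Delta+s\lambda)$-climbable.** Define *cells* recursively. The set $\mathcal A$ is a cell, and the components of $C\setminus S(C)$ are cells whenever $C$ is. Each action lies in at most $\lambda$ cells.

Let $P^*(u,\cdot)$ be uniform on the union of the neighbors of $u$ and the sets $S(C)$ for all cells $C\ni u$. This union has at most $m=\Delta+s\lambda$ elements.

Let $f$ be unimodal with maximizer $a^*$. Let $C_0\supset\dots\supset C_h$ be the cells containing $a^*$, so that $a^*\in S(C_h)$. Set $y_0=-\infty$, and let $y_j$ be the maximum of $f$ on $S(C_0)\cup\dots\cup S(C_{j-1})$. Then $y_{h+1}=\max f$. Define
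$$\Phi(u)=m\sum_{j=1}^{h+1}\Big(\mathbf 1\{f(u)<y_j\}+\mathbf 1\{f(u)\le y_j\}\Big)\le2m\lambda .$$
This is nonincreasing in $f(u)$.

Fix $u\ne a^*$, and choose $j\le h$ with $y_j<f(u)\le y_{j+1}$. The set $\{f>y_j\}$ is connected, since each of its elements has an ascending path to $a^*$. It contains $a^*$ and avoids $S(C_0),\dots,S(C_{j-1})$, so it lies in $C_j$. In particular, $u\in C_j$.

- If $f(u)<y_{j+1}$, the element of $S(C_j)$ with value $y_{j+1}$ lowers $\Phi$ by at least $m$.
- If $f(u)=y_{j+1}$, a strictly better neighbor of $u$ does so.

In either case that action is proposed with probability at least $1/m$, which proves (1).

**Step 2: $D(G)\ge\Delta$.** Let $u$ have degree $\Delta$, and let $f=-\mathrm{dist}(u,\cdot)$. This function is unimodal. It remains so if the value at any one neighbor of $u$ is raised to $1$. An algorithm that makes fewer than $\Delta$ evaluations on $f$ cannot distinguish it from one of these modifications.

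**Step 3: $D(G)\ge s-1$.** Assume $s\ge2$, and choose $C$ with $|S(C)|=s$. Consider a deterministic algorithm that makes at most $s-2$ evaluations $x_1,x_2,\dots$

After $k$ evaluations, $C\setminus\{x_1,\dots,x_k\}$ has a unique component $B_k$ with more than $|C|/2$ vertices. These components decrease, starting from $B_0=C$. We assign values to all vertices outside $B_k$ as the algorithm runs.

Initially, each $v\notin C$ receives $-\mathrm{dist}(v,C)$. If $x_k\notin B_{k-1}$, its value is already assigned and $B_k=B_{k-1}$. Otherwise, $B_k$ is a component of $B_{k-1}\setminus\{x_k\}$. Then $E_k=B_{k-1}\setminus B_k$ is connected, and $x_k$ is adjacent to $B_k$. Give each $v\in E_k$ the value $kn-\mathrm{dist}_{G[E_k]}(v,x_k)$.

The final component $B$ has at least two vertices. Otherwise, adding its one vertex to the evaluated vertices of $C$ would give a separator of size less than $s$. Choose $a^*\in B$ different from the algorithm's answer, and give each $v\in B$ the value $sn-\mathrm{dist}_{G[B]}(v,a^*)$.

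The resulting function has unique maximizer $a^*$. Each $x_k\in B_{k-1}$ has a better neighbor in $B_k$. Every other vertex except $a^*$ has a better neighbor along the shortest path that defines its value. So the function is unimodal, and the algorithm errs on it.

Steps 2 and 3 give $\Delta\le D(G)$ and $s\le2D(G)$. Step 1 then gives $\kappa\le6D(G)\lambda^2$. For a tree we have $s=1$, so bounded degree gives $\kappa=\mathcal O(\log^2n)$.

**Step 4: the square-root bound.** Let $P^*$ propose a uniform neighbor or a uniform action, each with probability $1/2$. Let $r(u)=\#\{v:f(v)>f(u)\}$ and $r_0=\lceil\sqrt{2n/\Delta}\rceil$. Define
$$\Phi=2\Delta\min\{r,r_0\}\le5\sqrt{n\Delta}.$$

If $1\le r(u)\le r_0$, a better neighbor lowers $\Phi$ by at least $2\Delta$. It is proposed with probability at least $1/(2\Delta)$.

If $r(u)>r_0$, use the fact that the $i$-th best action has $r\le i-1$. The uniform proposals then contribute at least
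$$\frac{2\Delta}{2n}\sum_{i=1}^{r_0}(r_0-i+1)\ge\frac{\Delta r_0^2}{2n}\ge1 .$$
Thus (1) holds in both cases. The cost bound follows from Theorem 5.1(ii). ∎

### B.3 Proof of Theorem 5.6

Let $W$ resample a uniformly chosen grid coordinate uniformly. This matrix is symmetric. Fix $f$ and $F$ as in the statement, and fix $g$ vanishing on good actions. Write $g(x)$ for $g(a(x))$, and put
$$w=e^{\beta F},\qquad\eta=\frac1{\beta\Lambda}\le\frac1{8d},\qquad\rho=\frac\varepsilon{4\Lambda}.$$

Let $X$ be uniform on $[0,1]^d$. Let $U$ be independent of $X$ and uniform on an axis-parallel subcube of side $\rho$ that contains a maximizer of $F$. Set
$$Y=(1-\eta)X+\eta U,\qquad V=\mathbb E[w(X)g(X)^2].$$

**Contraction.** If $a(X)$ is bad, then $F(X)<\max F-\varepsilon+2/\beta$. We also have $F(U)\ge\max F-\varepsilon/4$ and $2/\beta\le\varepsilon/4$. Concavity gives $F(Y)\ge F(X)+\eta\varepsilon/2$, and hence $w(X)\le e^{-4\eta d}w(Y)$.

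The density of $Y$ is at most $(1-\eta)^{-d}\le e^{2\eta d}$. Therefore
$$\mathbb E\big[\mathbf 1\{a(X)\text{ bad}\}\,w(X)g(Y)^2\big]\le e^{-2\eta d}\,V .$$
Apply the triangle inequality in $L^2$ with weight $\mathbf 1\{a(X)\text{ bad}\}w(X)$. This gives
$$\mathbb E\big[w(X)(g(X)-g(Y))^2\big]\ge(1-e^{-\eta d})^2V\ge\frac{\eta^2d^2}4V.\tag{8}$$

**Coordinate moves.** Let $X^j=(Y_1,\dots,Y_j,X_{j+1},\dots,X_d)$. By Cauchy–Schwarz,
$$(g(X)-g(Y))^2\le d\sum_{j=1}^d\big(g(X^{j-1})-g(X^j)\big)^2 .$$
Each $X^j$ is within $\eta$ of $X$ in the sup norm, so $w(X)\le e\,w(X^j)$.

The pair $(X^{j-1},X^j)$ is determined by the $d+1$ numbers $Y_1,\dots,Y_j,X_j,\dots,X_d$. Different coordinates are independent. Each $Y_i$ has density at most $1/(1-\eta)$, and the density of $Y_j$ given $X_j$ is at most $1/(\eta\rho)$. The joint density is thus at most $2/(\eta\rho)$.

Let $\tilde X^j$ be $X$ with coordinate $j$ resampled uniformly, and define
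$$I_j=\mathbb E\big[\min\{w(X),w(\tilde X^j)\}\,(g(X)-g(\tilde X^j))^2\big].$$
The left side of (8) is then at most $\frac{2ed}{\eta\rho}\sum_jI_j$. It follows that
$$\frac1{2d}\sum_jI_j\ge\frac{\eta^3\rho}{16e}\,V.$$

Now replace $w(x)$ by $e^{\beta f(a(x))}$. This changes each side by a factor of at most $e$. It turns $\frac1{2d}\sum_jI_j$ and $V$ into $\mathcal E_W(g)$ and $\sum_u\nu(u)g(u)^2$, up to a common normalization. Hence (2) holds with
$$\kappa=\frac{16e^3}{\eta^3\rho}=\frac{64e^3\beta^3\Lambda^4}{\varepsilon}.\qquad∎$$

### B.4 Proof of Theorem 5.7

Let $h=n/2$. Arrange $h$ actions in a path $p_1,\dots,p_h$. Attach the other $h$ actions as leaves, one to each $p_j$, by a uniformly random matching.

Define $f^{(j)}(p_i)=-|i-j|$. Give the leaf of $p_j$ the value $1$, and give every other leaf the value $-h$. Each $f^{(j)}$ is unimodal on this tree.

Put $J=\lfloor h/2\rfloor$ and $B=\lfloor h/(32(b+1))\rfloor\ge1$. For $j=1,\dots,J$, present $f^{(j)}$ for a block of $B$ consecutive calls. Then $T=JB=\Theta(n^2/b)$.

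Say that the operator *touches* an action each time it evaluates or returns it. Let $X_j$ count the touches in block $j$. By assumption, $\sum_j\mathbb EX_j\le(b+1)T$.

Given the earlier functions and the history, the leaf of $p_j$ is uniform among at least $h/2$ actions. Until it is touched, the observed values do not depend on which action it is. It is therefore among the first $\lfloor h/8\rfloor$ touches of the block with probability at most $1/4$. By Markov's inequality,
$$\sum_j\Pr\big(X_j>\lfloor h/8\rfloor\big)\le\frac{8(b+1)T}h\le\frac J4 .$$

A correct answer in block $j$ requires one of these two events. In expectation, at least $J/2$ blocks therefore consist entirely of mistakes. Some matching attains this average, and it yields at least $T/2$ expected mistakes. ∎

## Appendix C: Stochastic Q-learning Convergence Proofs

### C.1 Proof of Theorem 6.1

Drive the actual run and the $t_0$-corrected run with the same randomness. They coincide whenever the actual run makes no mistake after call $t_0$. So the property fails in the actual run with probability at most that of a mistake after $t_0$. By Theorem 5.1(i), $M$ is finite almost surely. This probability therefore tends to zero as $t_0\to\infty$. ∎

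### C.2 Proof of Theorem 6.2

Let $x_t=(\mu/L)(\theta_t-\theta^*)$. Condition (5) and $\|h_t\|\le L$ imply $\|x_t\|\le1$. Let $m_t$ indicate a mistake in update $t$, so that $\|\hat h_t-h_t\|\le2Lm_t$. Define the martingale differences
$$\xi_t=\frac{2t}L\big\langle h_t-\mathbb E[h_t\mid\mathcal H_t],\,x_t\big\rangle .$$

Projection onto $\Theta$ does not increase the distance to $\theta^*$. Expanding the square and using (5) gives
$$t^2\|x_{t+1}\|^2\le(t-1)^2\|x_t\|^2+\xi_t+4t\|x_t\|\,m_t+1.\tag{9}$$

Let $Y=\max\{1,\max_{t\le T}t\|x_{t+1}\|\}$ and $z=(\mathbb EY^2)^{1/2}\le T$. For every $t\le T$ we have $t\|x_t\|\le2Y$. Hence
$$\mathbb E\xi_t^2\le4t^2\,\mathbb E\|x_t\|^2\le16z^2.$$

Summing (9) yields
$$Y^2\le\max_{k\le T}\Big|\sum_{t\le k}\xi_t\Big|+8YM+T.$$
By Doob's $L^2$ inequality and Cauchy–Schwarz,
$$z^2\le8z\sqrt T+8z(\mathbb EM^2)^{1/2}+T.$$
It follows that $z\le9\sqrt T+8(\mathbb EM^2)^{1/2}$. Since $\|x_{T+1}\|\le Y/T$, Theorem 5.1(i) completes the proof. ∎
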